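\documentclass{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{The convergence of evolutionary competition among firms:\\ An exact criterion under quadratic adjustment costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Radi and Westerhoff (2024) add adjustment costs to the exponential replicator dynamics in order to study the green transition of firms. We determine exactly when these costs force an industry to settle, however strongly firms react to profits. In our setting, technologies are vectors of characteristics, the returns to these characteristics depend analytically on the industry average, and adjustment costs are quadratic. We prove that every trajectory converges, for every finite menu of technologies, all lump-sum taxes and every intensity of choice, if and only if no closed loop of technology switches earns more than it costs. Equivalently, the returns have a potential whose sum with the adjustment cost function is convex. If the criterion fails, suitable menus, taxes and intensities produce either attracting cycles and Li--Yorke chaos, or an industry in which almost no trajectory converges. Convergence follows from a Lyapunov function built from entropic optimal transport. In the two-firm model of Radi and Westerhoff, all trajectories converge for all lump-sum taxes and intensities if and only if the strength of the strategic interaction is at most the sum of the two adjustment costs.
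\end{abstract}

\section{Introduction}

Climate policy is usually assessed by comparing the equilibria that an industry reaches with and without it. This presupposes that the industry reaches an equilibrium. Under evolutionary competition it often does not. When firms react strongly to profit differences, too many of them move to the currently best technology, its advantage disappears, and they move back. Raising the intensity of choice is a standard route to chaos, both in discrete choice models \citep{BH97} and in the exponential replicator dynamics \citep{PPP17,CFMP20}.

In this paper, we study the replicator dynamics with adjustment costs of \citet{RW24}, in which a firm deducts the cost of switching before it compares technologies. Their model has two firms, each choosing between a green and a brown technology. They derive its global dynamics when profits are constant. When profits depend on the competitor, because of green technology progress or because transition risk responds to the state of the industry, they combine local analysis with simulations, one of which displays a cycle.

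Our question is how large adjustment costs must be to rule out persistent fluctuations. A regulator rarely knows the intensity of choice, the technologies that will become available, or their fixed costs. We therefore seek a condition that involves none of these. A technology is a vector of characteristics, such as output, emissions and input requirements. Profits are linear in a firm's own characteristics, with returns that are an arbitrary analytic function of the industry average, and the cost of changing characteristics is quadratic. With two technologies, this covers every pair of fixed switching costs.

We proceed in three stages. We start with two technologies and show how fluctuations arise. We then construct a Lyapunov function for any number of technologies and groups of firms. Finally, we show that, for a single industry, the hypothesis behind this Lyapunov function is also necessary.

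The main result, Theorem \ref{Thm:Main}, can be described as follows. Imagine the whole industry passing through a closed loop of technologies. At each step, record what a single firm gains by switching first, net of its adjustment cost. Call the loop \emph{profitable} if these gains have a positive sum. Then every trajectory converges, for every finite menu, all lump-sum taxes and every intensity of choice, if and only if no loop is profitable. The same equivalence holds with ``almost every trajectory''. The criterion is static and refers only to states in which all firms use the same technology. Nevertheless, it controls the motion of a heterogeneous industry, with no restriction on the step size. We do not assume that the returns have a potential; the criterion implies it.

The criterion has consequences for policy. When it holds, lump-sum taxes cannot create persistent fluctuations. A carbon price that responds to the state of the industry preserves the criterion only if it is indexed to the quantity being taxed and its slope stays below an explicit bound. A subsidy to adjustment costs tightens this bound. These statements concern guarantees over all menus and intensities. A particular menu may well converge when the criterion fails.

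Section \ref{Sec:Lit} discusses earlier work, and Section \ref{Sec:Model} presents the model. Sections \ref{Sec:Two}, \ref{Sec:Lyap} and \ref{Sec:Full} carry out the three stages, the last of them including the policy implications. Section \ref{Sec:Conc} concludes. General properties of the dynamics are collected in Appendix \ref{AppA}, and the proofs are in Appendix \ref{AppB}.

\section{Related literature}\label{Sec:Lit}

\subsection{Intensity of choice and adjustment costs}

Without adjustment costs, our dynamics is the exponential replicator dynamics, see \citet{HS03}, also known as multiplicative weights. In potential games \citep{MS96}, convergence to equilibria is classical in continuous time \citep{San01} and holds in discrete time when the intensity of choice is small \citep{KPT09}. For large intensities, \citet{PPP17} and \citet{CFMP20} find cycles and chaos in congestion games with two strategies. Our proof of chaos adapts their use of the theorem of \citet{LY75}.

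Switching costs have been studied under other revision protocols. \citet{Nor09} shows that they can speed up stochastic evolution in coordination games. \citet{Zus18} builds Lyapunov functions for continuous-time dynamics from gains net of switching costs. Closest in spirit is \citet{GPOL19}. They prove that a better-response process converges in separable congestion games, provided that the mass entering an action in each period is smaller than the ratio of the least switching cost to the Lipschitz constant of the payoffs. In their process only agents with a positive net gain move. Under the protocol of \citet{RW24}, some firms always make unprofitable switches, and the mass that moves is not capped. We are not aware of an earlier necessary and sufficient condition for the convergence of this protocol over all menus and intensities.

\subsection{Methodological background}

The absence of profitable loops is an instance of cyclic monotonicity, whose equivalence with convexity is due to \citet{Roc66}. Our contribution is its equivalence with convergence.

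One period of the dynamics has the form of a step of the algorithm of \citet{Bla72}, with the current state serving as both source and reference distribution. This suggests the use of entropic optimal transport. The correction term in our Lyapunov function is, up to sign, the Sinkhorn negentropy of \citet{FSVATP19}. We use two known facts from this literature. The first is the nonnegativity of the Sinkhorn divergence \citep{FSVATP19}, which follows from a Cauchy--Schwarz argument, see \citet{Pey25}. The second is that a quadratic transport cost splits into a mean part and a centered part \citep[Lemma 1]{JMPC20}. We reprove both in the form needed. \citet{HL25} study a different evolution, the gradient flow of a potential energy in the geometry of Sinkhorn divergences.

To obtain convergence to a single point, we combine the square-root coordinates of \citet{Akin79} with the inequality of \citet{Loj63}, following \citet{AMA05}. The instability arguments use a trace computation in the style of \citet{EA83}, and the center-stable manifold theorem as in \citet{LPPSJR19}.

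\section{Model Setup}\label{Sec:Model}

A technology is a point $\theta$ of a nonempty open convex set $\Omega\subseteq\R^d$. The economic \emph{environment} is a pair $(F,Q)$, where
\begin{itemize}
\item $F:\Omega\to\R^d$ is real analytic, and $F(m)$ is the vector of returns to the characteristics when their industry average is $m$;
\item $Q(z)=z\cdot Hz$ is the cost of changing characteristics by $z$, with $H$ symmetric and positive semidefinite.
\end{itemize}
Market prices, spillovers and state-dependent regulation all enter through $F$. The case $H=0$ is allowed.

A \emph{configuration} consists of a finite menu $\theta_1,\dots,\theta_n\in\Omega$, fixed profits $b=(b_1,\dots,b_n)\in\R^n$, which include lump-sum taxes and subsidies, and an intensity of choice $\beta>0$. The state of the industry is the vector $x$ of the shares of firms using each technology. It lies in the unit simplex $\Delta$, whose vertices are denoted by $e_1,\dots,e_n$. Profits and adjustment costs are
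\begin{equation}\label{Eq:Profits}
\Pi_k(x)=b_k+\theta_k\cdot F(m(x)),\qquad m(x)=\sum_k x_k\theta_k,\qquad C_{jk}=Q(\theta_k-\theta_j).
\end{equation}
A firm that uses technology $j$ adopts technology $k$ with probability $P_{jk}$, and $x_{t+1}=T(x_t)$, where
\begin{equation}\label{Eq:Map}
P_{jk}=\frac{x_k\exp\left(\beta\left(\Pi_k(x)-C_{jk}\right)\right)}{\sum_l x_l\exp\left(\beta\left(\Pi_l(x)-C_{jl}\right)\right)},\qquad T(x)_k=\sum_j x_jP_{jk}.
\end{equation}
This is the revision protocol of \citet{RW24}, written for $n$ technologies. An \emph{equilibrium} is a fixed point of $T$. The map $T$ extends analytically to a neighborhood of $\Delta$ in its affine hull. Derivatives of $T$ and Lebesgue measure refer to this affine hull.

Asymmetric costs of the form $C_{jk}+h_k-h_j$ are included, since they give the same map as replacing $b_k$ by $b_k-h_k$. For instance, let $\theta=0$ be brown and $\theta=1$ green, and let $C^G,C^B\ge0$ be the costs of becoming green and of becoming brown. These costs correspond to
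\begin{equation}\label{Eq:Binary}
Q(z)=cz^2,\qquad c=\tfrac12\left(C^G+C^B\right),\qquad h_{\text{green}}-h_{\text{brown}}=\tfrac12\left(C^G-C^B\right).
\end{equation}

A \emph{loop} is a finite sequence $\theta_1,\dots,\theta_n,\theta_{n+1}=\theta_1$ in $\Omega$. If all firms use $\theta_j$, a single firm that switches to $\theta_{j+1}$ gains $b_{j+1}-b_j+(\theta_{j+1}-\theta_j)\cdot F(\theta_j)-Q(\theta_{j+1}-\theta_j)$. The fixed profits cancel around the loop, so its total gain is
\begin{equation}\label{Eq:Gain}
\Gamma=\sum_{j=1}^n\left[(\theta_{j+1}-\theta_j)\cdot F(\theta_j)-Q(\theta_{j+1}-\theta_j)\right].
\end{equation}
The loop is \emph{profitable} if $\Gamma>0$. Summing the identity $Q(\theta')-Q(\theta)=(\theta'-\theta)\cdot 2H\theta+Q(\theta'-\theta)$ around the loop gives
\begin{equation}\label{Eq:GainG}
\Gamma=\sum_{j=1}^n(\theta_{j+1}-\theta_j)\cdot G(\theta_j),\qquad\text{where}\quad G(m):=F(m)+2Hm.
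\end{equation}

\section{Dynamics of the model with two technologies}\label{Sec:Two}

Let $n=2$. Write $\eta=x_2$ and $c=C_{12}$, and let $u(\eta)=\Pi_2-\Pi_1$ be the profit gap. Model \eqref{Eq:Map} becomes
\begin{equation}\label{Eq:Two}
\eta_{t+1}=\frac{\eta_t^2}{\eta_t+(1-\eta_t)e^{-\beta(u(\eta_t)+c)}}+\frac{\eta_t(1-\eta_t)}{\eta_t+(1-\eta_t)e^{-\beta(u(\eta_t)-c)}}.
\end{equation}
The loop through the two technologies has gain $\Gamma=u(0)-u(1)-2c$. Let $p=u(0)-c$ be the gain from its first step. A lump-sum tax or subsidy can give $p$ any value and leaves $\Gamma$ unchanged.

\medskip

\begin{proposition}\label{Prop:Two}
Assume $\Gamma>0$.
\begin{itemize}
\item[(1)] If $0<p<\Gamma/3$, then for all sufficiently large $\beta$ model \eqref{Eq:Two} has periodic points of every period and is chaotic in the sense of Li and Yorke.
\item[(2)] If $u$ is affine and $p=\Gamma/2$, then for all sufficiently large $\beta$ model \eqref{Eq:Two} has a 2-cycle in $(0,1)$ whose multiplier lies in $(0,1)$.
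\end{itemize}
\end{proposition}

\medskip

Thus an arbitrarily small positive gain suffices to produce fluctuations. The chaotic set in (1) may have measure zero, whereas the cycle in (2) attracts an open set of initial states.

The threshold $\Gamma=0$ cannot be detected by linearizing at the inner equilibrium. Take $u(\eta)=-a(\eta-\frac12)$ with $a,c>0$, so that $\Gamma=a-2c$. The multiplier of the equilibrium $\eta=\frac12$ is
\[
1+(1-\lambda)\left(\lambda-\tfrac14\beta a(1+\lambda)\right),\qquad\lambda=\tanh(\beta c/2).
\]
For large $\beta$ it lies in $(0,1)$, whatever the sign of $\Gamma$. The example also shows that an industry can settle at a partial transition, with several technologies in use.

\section{Dynamics of the model with many technologies but without profitable loops}\label{Sec:Lyap}

Theorem \ref{Thm:Main} below shows that no loop is profitable exactly when $F=\nabla V$ and $V+Q$ is convex. We now prove convergence under this condition. To cover the two-firm model, we allow in this section for $N\geq1$ groups of firms.

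Group $i$ has its own menu $\theta^i_k\in\R^{d_i}$, fixed profits $b^i$, positive semidefinite quadratic cost $Q^i$ with cost matrix $C^i$, intensity $\beta_i>0$, and share vector $x^i$. Let $m^i=\sum_kx^i_k\theta^i_k$. The vector $m=(m^1,\dots,m^N)$ ranges over the product $\mathcal M$ of the convex hulls of the menus. Profits are
\begin{equation}\label{Eq:Groups}
\Pi^i_k(x)=b^i_k+\theta^i_k\cdot\nabla_{m^i}V(m(x)),
\end{equation}
and all groups revise simultaneously according to \eqref{Eq:Map}. A group may also be a single firm, in which case $x^i$ lists its adoption probabilities.

The Lyapunov function is the potential $U(x)=V(m(x))+\sum_ib^i\cdot x^i$, corrected by one term for each group. Drop the group index, and define $\varphi(x)\in\R^n$ and $E(x)$ by
\begin{equation}\label{Eq:Scaling}
\sum_k x_k\exp\left(\beta\left(\varphi_j+\varphi_k-C_{jk}\right)\right)=1\quad(j=1,\dots,n),\qquad E(x)=\sum_jx_j\varphi_j(x).
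\end{equation}
Lemma \ref{Lem:Step} in Appendix \ref{AppA} shows that $\varphi(x)$ exists and is unique. The quantity $2E(x)$ is the least entropy-regularized cost of reassigning firms among technologies while keeping the shares $x$ fixed. We write $\KL(y|x)=\sum_ky_k\log(y_k/x_k)$ for the relative entropy.

\medskip

\begin{proposition}\label{Prop:Lyap}
Assume that $V$ is real analytic near $\mathcal M$ and that $W(m)=V(m)+\sum_iQ^i(m^i)$ is convex on $\mathcal M$. Let $\Phi(x)=U(x)-\sum_iE^i(x^i)$ and $m_t=m(x_t)$. For all fixed profits, all intensities and every initial state:
\begin{itemize}
\item[(1)] $\Phi$ increases strictly outside the equilibria, and
\begin{equation}\label{Eq:Ascent}
\Phi(x_{t+1})-\Phi(x_t)\ \ge\ \Big[W(m_{t+1})-W(m_t)-\nabla W(m_t)\cdot(m_{t+1}-m_t)\Big]+\sum_i\frac{\KL(x^i_{t+1}|x^i_t)}{\beta_i};
\end{equation}
\item[(2)] $\sum_t\|x_{t+1}-x_t\|<\infty$, and $x_t$ converges to an equilibrium;
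\item[(3)] if $W(m)-\frac{\mu}{2}\|m\|^2$ is convex on $\mathcal M$ for some $\mu>0$, then
\[
\sum_{t\ge0}\|m_{t+1}-m_t\|^2\le\frac2\mu\Big(\max U-U(x_0)+\frac12\sum_ix^i_0\cdot C^ix^i_0\Big).
\]
\end{itemize}
\end{proposition}

\medskip

Firms respond to current returns and ignore the effect of their joint move on these returns. The resulting loss of potential is governed by the curvature of $V$. Without adjustment costs, only the relative entropy term can offset this loss, and its weight $1/\beta$ vanishes as the intensity grows. Adjustment costs contribute the further term $Q(m_{t+1}-m_t)$, whose weight does not depend on $\beta$. Accordingly, the bound in (3) on the total squared movement of the industry is uniform in the intensities.

When profits are constant, a large enough initial share of the best technology also determines the limit.

\medskip

\begin{corollary}\label{Cor:Select}
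In model \eqref{Eq:Profits}--\eqref{Eq:Map}, let $F$ be constant and suppose that $\Pi_1-\Pi_k\ge g>0$ for all $k\ne1$. If the initial share of technology $1$ exceeds $e^{-\beta g/2}$, then $x_t\to e_1$, whatever the cost function $Q$.
\end{corollary}

\medskip

Here profits are understood net of the asymmetric part $h$ of the costs. This extends the high-intensity selection result of \citet[Corollary 1]{RW24} to any number of technologies, with a sufficient initial share that does not depend on $Q$.

\section{Dynamics of the full model}\label{Sec:Full}

\subsection{The criterion and the possible scenarios}

We return to a single industry with arbitrary analytic returns $F$. Recall that $G(m)=F(m)+2Hm$, and let $DG$ denote its Jacobian matrix.

\medskip

\begin{theorem}\label{Thm:Main}
Let $F$ be real analytic on the open convex set $\Omega$, and let $Q$ be a positive semidefinite quadratic form. For model \eqref{Eq:Profits}--\eqref{Eq:Map}, the following are equivalent:
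\begin{itemize}
\item[(i)] no loop in $\Omega$ is profitable;
\item[(ii)] $F=\nabla V$ for a function $V$ such that $V+Q$ is convex on $\Omega$;
\item[(iii)] in every configuration, every trajectory converges to an equilibrium;
\item[(iv)] in every configuration, the trajectory of Lebesgue-almost every initial state converges.
\end{itemize}
More precisely, exactly one of three scenarios occurs:
\begin{itemize}
\item[1.] $DG(m)$ is symmetric and positive semidefinite for all $m$. Then (i)--(iv) hold.
\item[2.] $z\cdot DG(m)z<0$ for some $m$ and $z$. Then some configuration with two technologies has an attracting 2-cycle. Moreover, for some menu of two technologies and some fixed profits, the dynamics is Li--Yorke chaotic for all sufficiently large $\beta$.
\item[3.] $z\cdot DG(m)z\ge0$ for all $m$ and $z$, but $DG(m)$ is not symmetric for some $m$. Then there is a configuration in which every equilibrium has an eigenvalue of modulus greater than one, and the initial states with a convergent trajectory form a set of measure zero.
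\end{itemize}
\end{theorem}

\medskip

In Scenario 1, returns may rise with adoption at any rate, as under green technology progress. They may also fall with adoption, provided that in each direction they fall no faster than the marginal adjustment cost rises.

Scenario 2 is one of overshooting. In some direction returns fall so quickly that a round trip is profitable, and firms can keep moving back and forth.

Scenario 3 is one of rotation, and it requires at least two characteristics. No round trip is profitable, but some longer loop is. Larger quadratic costs cannot remove this scenario. Dividing a loop into $n$ small steps makes its total adjustment cost of order $1/n$, while its gross gain tends to the circulation of $F$.

\subsection{Effects of a dynamically adjusted transition risk}

In the two-firm model of \citet{RW24}, the expected profit of brown production exceeds that of green production by $a\eta^{-i}+b_0$. Here $\eta^{-i}$ is the probability that the competitor is green and, in their notation,
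\[
a=\left(\Pi^{BG}-\Pi^{BB}\right)-\left(\Pi^{GG}-\Pi^{GB}\right),\qquad b_0=\Pi^{BB}-\Pi^{GB}.
\]
The first difference in $a$ measures the dynamic adjustment of transition risk, and the second measures green technology progress. A lump-sum tax changes $b_0$ only. By \eqref{Eq:Binary}, firm $i$ follows \eqref{Eq:Two} with $c=\frac12(C^G+C^B)$ and with the profit gap
\begin{equation}\label{Eq:RW}
u^i=-a\eta^{-i}-b_0-\tfrac12\left(C^G-C^B\right).
\end{equation}

\medskip

\begin{corollary}\label{Cor:RW}
Fix $a\in\R$ and $C^G,C^B\ge0$. In the two-firm model, every trajectory in $[0,1]^2$ converges for every $b_0\in\R$ and every $\beta>0$ if and only if
\[
|a|\le C^G+C^B.
\]
\end{corollary}

\medskip

The 2-cycle found numerically in Appendix A of \citet{RW24} has $a=2.25$ and $C^G+C^B=0.11$, well beyond this threshold. The cycles used to prove necessity lie on a diagonal of the square, so the corollary makes no claim about typical trajectories of the two-firm model when $|a|>C^G+C^B$.

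With many technologies, Theorem \ref{Thm:Main} gives an exact rule for adaptive carbon pricing. Let $\ell\cdot\theta$ be the emissions of technology $\theta$. Suppose that the expected carbon price is a function $\tau$ of an indicator $\ell'\cdot m$ of the state of the industry.

\medskip

\begin{corollary}\label{Cor:Tax}
Let $F(m)=\nabla V_0(m)-\tau(\ell'\cdot m)\,\ell$, where $\ell,\ell'\neq0$, the functions $V_0$ and $\tau$ are real analytic, and $\tau(\ell'\cdot m)$ is not constant on $\Omega$. Assume that $\mathcal H(m)=\nabla^2V_0(m)+2H$ is positive definite for all $m$.
\begin{itemize}
\item[(1)] If $\ell'$ is not parallel to $\ell$, then conditions (i)--(iv) of Theorem \ref{Thm:Main} fail.
\item[(2)] If $\ell'=\ell$, they hold if and only if $\tau'(\ell\cdot m)\le\left(\ell\cdot\mathcal H(m)^{-1}\ell\right)^{-1}$ for all $m\in\Omega$.
\end{itemize}
\end{corollary}

\medskip

When $V_0$ is linear, the bound in (2) equals $2\min\{Q(z):\ell\cdot z=1\}$. This is the cost of the cheapest round trip that changes emissions by one unit. \citet{RW24} advise against relaxing transition risk as the industry becomes greener, because this lowers the chances of a transition. Corollary \ref{Cor:Tax} adds a second reason: a policy that responds too strongly can prevent the industry from settling at all.

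\subsection{Effects of fixed adjustment costs}

The sufficient condition applies well beyond costs that are quadratic in physical characteristics, because one may take $\theta_k=e_k$. A symmetric matrix $\hat C$ with zero diagonal is of \emph{negative type} if $z\cdot\hat Cz\le0$ whenever $\sum_kz_k=0$. Euclidean distances raised to any power in $(0,2]$ are examples \citep{Sch38}.

\medskip

\begin{corollary}\label{Cor:Fixed}
Every trajectory of \eqref{Eq:Map} converges, for every $\beta>0$, in each of the following cases:
\begin{itemize}
\item[(1)] $\Pi(x)=\nabla U(x)$ with $U$ real analytic near $\Delta$, the costs are $C_{jk}=\hat C_{jk}+h_k-h_j$ with $\hat C$ of negative type, and $U(x)-\frac12x\cdot\hat Cx$ is convex on $\Delta$;
\item[(2)] $\Pi_k(x)=\pi_k(x_k)$ with $\pi_k$ real analytic near $[0,1]$, switching from $j$ to $k\ne j$ costs $C^{\rm out}_j+C^{\rm in}_k$ with nonnegative exit and entry costs, and $-\pi_k'\le C^{\rm in}_k+C^{\rm out}_k$ on $[0,1]$ for all $k$.
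\end{itemize}
\end{corollary}

\medskip

In (2), the profit of a technology may fall with its market share at any rate up to the sum of its entry and exit costs. This bound cannot be multiplied by any factor greater than one. Indeed, two technologies with affine profits that both violate it form a profitable loop, and Proposition \ref{Prop:Two} applies. The result also separates two instruments. A lump-sum subsidy for operating a green technology leaves the condition unchanged. A subsidy for adopting it lowers $C^{\rm in}_k$ and can cause the condition to fail.

\section{Conclusions}\label{Sec:Conc}

For analytic returns and quadratic adjustment costs, evolutionary competition settles for all menus, lump-sum taxes and intensities of choice exactly when no loop of technologies is profitable. In that case, the potential of the industry, corrected by an entropic transport cost, increases along every nonstationary trajectory. Otherwise, overshooting or rotation prevents convergence from a set of initial states of positive measure in a suitable configuration.

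Some questions remain. For a fixed menu, our criterion is in general only sufficient. For several groups, we have proved necessity only in the two-firm model. Cost matrices other than those in Corollary \ref{Cor:Fixed} are not covered. Finally, apart from Corollary \ref{Cor:Select}, we have not determined which equilibrium is reached. Under our criterion, this is the only remaining question about the long-run outcome of a transition.

\appendix

\section{General properties of model \eqref{Eq:Map}}\label{AppA}

The first lemma concerns a single revision with an arbitrary profit vector. Square roots of vectors are taken componentwise, and $\Var_x(v)=\sum_kx_k(v_k-x\cdot v)^2$.

\medskip

\begin{lemma}\label{Lem:Step}
Fix a menu, $Q$ and $\beta>0$. For $x\in\Delta$ and $\Pi\in\R^n$, let $y$ be the state obtained from $x$ by \eqref{Eq:Map} with profit vector $\Pi$.
\begin{itemize}
\item[(P1)] System \eqref{Eq:Scaling} has a unique solution $\varphi(x)$. Near each point of $\Delta$, including boundary points, $\varphi$ and $E$ are restrictions of analytic functions, and $DE(x)\zeta=\varphi(x)\cdot\zeta$ whenever $\sum_k\zeta_k=0$.
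\item[(P2)] $0\le E(x)\le\frac12x\cdot Cx$.
\item[(P3)] $\Pi\cdot(y-x)-E(y)+E(x)\ \ge\ Q(m(y)-m(x))+\beta^{-1}\KL(y|x)$.
\item[(P4)] $\Var_x(\Pi-\varphi(x))^{1/2}\le\kappa\,\|\sqrt y-\sqrt x\|$, where the constant $\kappa$ is uniform for $x\in\Delta$ and $\Pi$ in a bounded set.
\end{itemize}
\end{lemma}

\medskip

The second lemma reduces the construction of nonconvergent configurations to linear returns. We call $T$ \emph{totally unstable} if $DT$ is invertible at every point of $\Delta$ and has an eigenvalue of modulus greater than one at every equilibrium.

\medskip

\begin{lemma}\label{Lem:Local}
Let $m_0\in\Omega$ and $F_0(m)=DF(m_0)m$ for $m\in\R^d$. Let $T_0$ be the map of any configuration of the environment $(F_0,Q)$.
\begin{itemize}
\item[(P5)] There are configurations of $(F,Q)$, with the same number of technologies, whose maps $T_\delta$ converge to $T_0$ in $C^1(\Delta)$ as $\delta\to0$.
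\item[(P6)] If $T_0$ is totally unstable, then so is $T_\delta$ for small $\delta$.
\item[(P7)] If the map of a configuration is totally unstable, then the initial states with a convergent trajectory form a set of measure zero.
\end{itemize}
\end{lemma}

\section{Technical results and proofs}\label{AppB}

We use three standard results.
\begin{itemize}
\item \citet{LY75}: if $f$ is a continuous map of an interval into itself and $f^3(s)\le s<f(s)<f^2(s)$ for some $s$, then $f$ has periodic points of every period and an uncountable scrambled set, that is, it is Li--Yorke chaotic.
\item \citet{Loj63}: if $\Psi$ is real analytic near $z^*$, there are $\nu\in(0,1)$ and $\kappa>0$ such that $|\Psi(z)-\Psi(z^*)|^{\nu}\le\kappa\|\nabla\Psi(z)\|$ near $z^*$. By using charts, the same holds on analytic submanifolds of Euclidean space.
\item \citet[Theorem III.7]{Shub87}: if a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then the points whose forward orbits remain in a sufficiently small neighborhood of it lie in a $C^1$ disk of positive codimension.
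\end{itemize}

\begin{proof}[Proof of Proposition \ref{Prop:Two}]
Put $r=\eta/(1-\eta)$, $A=e^{-\beta(u(\eta)+c)}$ and $B=e^{-\beta(u(\eta)-c)}$. By \eqref{Eq:Two}, the odds in the next period are
\[
r\,\frac{r(r+B)+r+A}{Ar(r+B)+B(r+A)}=\frac rB\cdot\frac{1+w}{1+e^{-2\beta c}w},\qquad w=\frac{r(r+B)}{r+A}\le r+B.
\]
In the coordinate $\xi=\log r$, the map is therefore
\begin{equation}\label{Eq:Logit}
f(\xi)=\xi+\beta\left(u(\eta)-c\right)+\rho(\xi),\qquad \rho=\log\frac{1+w}{1+e^{-2\beta c}w}\in[0,r+B].
\end{equation}

Suppose that $0<p<\Gamma/3$. For $\xi=\beta s$ with $s<0$, both $r$ and $B$ tend to zero as $\beta\to\infty$. Hence $f(\beta s)/\beta\to s+p$, uniformly on compact subsets of $(-\infty,0)$. Exchanging the names of the technologies replaces $\xi$ by $-\xi$ and $p$ by $-u(1)-c=\Gamma-p>0$. Hence $f(\beta s)/\beta\to s-(\Gamma-p)$, uniformly on compact subsets of $(0,\infty)$. For $\xi_0=-3\beta p/2$ we obtain
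\[
\frac1\beta\left(\xi_0,f(\xi_0),f^2(\xi_0),f^3(\xi_0)\right)\longrightarrow\left(-\tfrac32p,\,-\tfrac12p,\,\tfrac12p,\,\tfrac32p-\Gamma\right).
\]
Since $\Gamma>3p$, we have $f^3(\xi_0)<\xi_0<f(\xi_0)<f^2(\xi_0)$ for large $\beta$. The same inequalities hold in the coordinate $\eta$. This proves (1).

Under the assumptions of (2), $u(\eta)=-a(\eta-\frac12)$ with $a=2c+\Gamma>0$. Thus $u-c=p-a\eta$, and $f$ is odd by the symmetry just used. On the interval $|\xi+\beta p/2|\le1$ we have, uniformly as $\beta\to\infty$,
\[
\beta r\to0,\qquad B=O(r^2),\qquad w=O(r).
\]
By \eqref{Eq:Logit}, $f(\xi)+\xi=2\xi+\beta p+o(1)$ on this interval. It therefore contains a point $\xi^*<0$ with $f(\xi^*)=-\xi^*$, and $\{\xi^*,-\xi^*\}$ is a 2-cycle with multiplier $f'(\xi^*)^2$. The logarithmic derivatives of $A$ and $B$ with respect to $\xi$ equal $\beta a\eta(1-\eta)=o(1)$, and that of $r$ equals $1$. Consequently $|w'|\le3w$ and $|\rho'|\le2|w'|=O(r)$. It follows that
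\[
f'(\xi^*)=1-\beta a\,r\,(1+o(1))+O(r),
\]
which lies in $(0,1)$ for large $\beta$. This proves (2).
\end{proof}

\medskip

\begin{proof}[Proof of Lemma \ref{Lem:Step}]
Let $I$ be the support of $x$. The equations \eqref{Eq:Scaling} with $j\in I$ say that $(\varphi_j)_{j\in I}$ is a critical point of
\[
\frac1{2\beta}\sum_{j,k\in I}x_jx_ke^{\beta(\varphi_j+\varphi_k-C_{jk})}-\sum_{j\in I}x_j\varphi_j .
\]
The diagonal terms make this function strictly convex and coercive, so it has exactly one critical point. The remaining equations then determine $\varphi_j$ for $j\notin I$. Define
\[
R_{jk}=x_ke^{\beta(\varphi_j+\varphi_k-C_{jk})}.
\]
By \eqref{Eq:Scaling} and the symmetry of $C$, the matrix $R$ is stochastic and $\sum_jx_jR_{jk}=x_k$.

The Jacobian of \eqref{Eq:Scaling} with respect to $\varphi$ is $\beta(\mathrm{Id}+R)$. Since $R$ has a strictly positive column, it strictly reduces $\max_k\zeta_k-\min_k\zeta_k$ for every nonconstant vector $\zeta$. Thus $R\zeta=-\zeta$ forces $\zeta$ to be constant, and then zero. The analytic implicit function theorem gives a local analytic solution, which agrees with $\varphi$ on $\Delta$ by uniqueness. Differentiating the identity $\sum_{j,k}x_jx_ke^{\beta(\varphi_j+\varphi_k-C_{jk})}=1$ in a direction $\zeta$ with zero sum gives $2\sum_j(\zeta_j+\beta x_jD\varphi_j\zeta)=0$. Hence $\sum_jx_jD\varphi_j\zeta=0$ and $DE(x)\zeta=\varphi\cdot\zeta$. This proves (P1).

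Jensen's inequality, applied to the same identity, gives $2E(x)\le x\cdot Cx$. The relative entropy of the probability vector $(x_jR_{jk})$ with respect to $(x_jx_k)$ is nonnegative and equals $\beta\big(2E(x)-\sum_{j,k}x_jR_{jk}C_{jk}\big)$. Since $C\geq0$, this proves (P2).

For (P3), all sums run over $I$, which is also the support of $y$. Let
\[
Z_j=\sum_lx_le^{\beta(\Pi_l-C_{jl})},\qquad\gamma_{jk}=x_jP_{jk},\qquad
\mathcal C=\sum_{j,k}\gamma_{jk}\Big(C_{jk}+\frac1\beta\log\frac{\gamma_{jk}}{x_jy_k}\Big).
\]
The marginals of $\gamma$ are $x$ and $y$. We bound $\mathcal C$ from above and from below.

Substituting the formula for $P_{jk}$ gives
\[
\mathcal C=\Pi\cdot y-\frac1\beta\KL(y|x)-\frac1\beta\sum_jx_j\log Z_j .
\]
Now $Z_j=e^{-\beta\varphi_j}\sum_lR_{jl}e^{\beta(\Pi_l-\varphi_l)}$, with $\varphi=\varphi(x)$. Jensen's inequality and $\sum_jx_jR_{jl}=x_l$ give $\beta^{-1}\sum_jx_j\log Z_j\ge\Pi\cdot x-2E(x)$. Therefore
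\begin{equation}\label{Eq:Upper}
\mathcal C\le\Pi\cdot(y-x)+2E(x)-\frac1\beta\KL(y|x).
\end{equation}

For the lower bound, center the two distributions separately. Put $\alpha_j=\theta_j-m(x)$, $\alpha'_k=\theta_k-m(y)$ and $C^\circ_{jk}=Q(\alpha'_k-\alpha_j)$. Since $\sum_{j,k}\gamma_{jk}(\alpha_k'-\alpha_j)=0$ and $Q$ is quadratic,
\begin{equation}\label{Eq:Center}
\sum_{j,k}\gamma_{jk}C_{jk}=Q(m(y)-m(x))+\sum_{j,k}\gamma_{jk}C^\circ_{jk}.
\end{equation}
The function $e^{-\beta Q}$ is the characteristic function of a possibly degenerate Gaussian distribution. Hence the bilinear form $\langle\mu,\mu'\rangle=\iint e^{-\beta Q(z'-z)}\,d\mu(z)\,d\mu'(z')$ is positive semidefinite on finitely supported signed measures. Take
\[
\mu=\sum_jx_je^{\beta\varphi_j(x)}\delta_{\alpha_j},\qquad\mu'=\sum_ky_ke^{\beta\varphi_k(y)}\delta_{\alpha'_k}.
\]
Centering does not change the differences between the atoms of either measure. So \eqref{Eq:Scaling} gives $\langle\mu,\mu\rangle=\langle\mu',\mu'\rangle=1$. By the Cauchy--Schwarz inequality, the numbers
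\[
\omega_{jk}=x_jy_k\exp\left(\beta\left(\varphi_j(x)+\varphi_k(y)-C^\circ_{jk}\right)\right)
\]
have sum $\langle\mu,\mu'\rangle\le1$. Hence $\sum\gamma_{jk}\log(\gamma_{jk}/\omega_{jk})\ge-\log\sum\omega_{jk}\ge0$. Expanding the logarithm and using \eqref{Eq:Center}, we obtain
\begin{equation}\label{Eq:Lower}
\mathcal C\ge Q(m(y)-m(x))+E(x)+E(y).
\end{equation}
Inequalities \eqref{Eq:Upper} and \eqref{Eq:Lower} prove (P3).

Finally, put $v=\beta(\Pi-\varphi(x))$. For $s\in[0,1]$, let $P^s_{jk}=R_{jk}e^{sv_k}/\sum_lR_{jl}e^{sv_l}$ and $y^s_k=\sum_jx_jP^s_{jk}$. Then $y^0=x$ and $y^1=y$. As $\varphi$ is continuous on $\Delta$ and $\Pi$ is bounded, there is a uniform constant $L\ge1$ with $x_k/L\le P^s_{jk}\le Lx_k$. A variance is the minimum of the mean squared deviation from a constant, so
\[
\frac{d}{ds}\,(y^s\cdot v)=\sum_jx_j\Var_{P^s_{j\cdot}}(v)\ge\frac1L\Var_x(v).
\]
Integrating over $s$, and using $y_k\le Lx_k$ and the Cauchy--Schwarz inequality, we find
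\[
\frac1L\Var_x(v)\le\sum_k\left(\sqrt{y_k}-\sqrt{x_k}\right)\left(\sqrt{y_k}+\sqrt{x_k}\right)(v_k-x\cdot v)\le\big(1+\sqrt L\big)\,\|\sqrt y-\sqrt x\|\,\Var_x(v)^{1/2}.
\]
This proves (P4).
\end{proof}

\medskip

\begin{proof}[Proof of Proposition \ref{Prop:Lyap}]
Write $x=x_t$, $y=x_{t+1}$, $m=m_t$ and $m'=m_{t+1}$. By \eqref{Eq:Groups},
\[
\Phi(y)-\Phi(x)=\left[V(m')-V(m)-\nabla V(m)\cdot(m'-m)\right]+\sum_i\left[\Pi^i(x)\cdot(y^i-x^i)-E^i(y^i)+E^i(x^i)\right].
\]
Apply (P3) to each group, and use $Q^i(z'-z)=Q^i(z')-Q^i(z)-\nabla Q^i(z)\cdot(z'-z)$. This gives \eqref{Eq:Ascent}. The bracket in \eqref{Eq:Ascent} is nonnegative because $W$ is convex, and the entropy term is positive unless $y=x$. This proves (1). Under the assumption of (3), the bracket is at least $\frac\mu2\|m'-m\|^2$. Summing over $t$ and using (P2) proves (3).

For (2), let $z_t=\sqrt{x_t}$, which lies in a product $\mathbb S$ of unit spheres. Squaring componentwise maps $\mathbb S$ onto the state space, and $\Psi(z)=\Phi(z^2)$ is analytic on $\mathbb S$ by (P1). Again by (P1), the components of its gradient on $\mathbb S$ are $2z^i_k(v^i_k-x^i\cdot v^i)$, where $x=z^2$ and $v^i=\Pi^i(x)-\varphi^i(x^i)$. Hence $\|\nabla\Psi(z)\|^2=4\sum_i\Var_{x^i}(v^i)$. From \eqref{Eq:Ascent}, the standard inequality $\KL(y|x)\ge\|\sqrt y-\sqrt x\|^2$ and (P4), there are constants $\kappa_1,\kappa_2>0$ with
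\begin{equation}\label{Eq:Descent}
\Psi(z_{t+1})-\Psi(z_t)\ge\kappa_1\|z_{t+1}-z_t\|^2,\qquad\|\nabla\Psi(z_t)\|\le\kappa_2\|z_{t+1}-z_t\|.
\end{equation}
Let $z^*$ be an accumulation point of $(z_t)$. Then $d_t=\Psi(z^*)-\Psi(z_t)$ decreases to zero. If some $d_t$ vanishes, the trajectory is constant from then on. Otherwise, take a ball around $z^*$ on which \L ojasiewicz's inequality holds with constants $\nu$ and $\kappa_3$. Whenever $z_t$ lies in this ball, concavity of $s\mapsto s^{1-\nu}$ and \eqref{Eq:Descent} give
\[
d_t^{1-\nu}-d_{t+1}^{1-\nu}\ge(1-\nu)\,\frac{d_t-d_{t+1}}{d_t^{\nu}}\ge\kappa_4\|z_{t+1}-z_t\|,\qquad\kappa_4=\frac{(1-\nu)\kappa_1}{\kappa_2\kappa_3}.
\]
Choose $t_0$ such that $\|z_{t_0}-z^*\|+d_{t_0}^{1-\nu}/\kappa_4$ is smaller than the radius of the ball. Summing the last inequality shows, by induction, that the trajectory stays in the ball after $t_0$ and that its remaining length is at most $d_{t_0}^{1-\nu}/\kappa_4$. Since $\|x_{t+1}-x_t\|\le2\|z_{t+1}-z_t\|$, the sequence $x_t$ has finite length and converges. Its limit is an equilibrium by continuity. This proves (2).
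\end{proof}

\medskip

\begin{proof}[Proof of Corollary \ref{Cor:Select}]
By Proposition \ref{Prop:Lyap} with $V$ linear, $x_t$ converges to an equilibrium $x^*$. Put $K_{jk}=e^{\beta(\Pi_j+\Pi_k-C_{jk})}$ and $\Lambda(x)=x\cdot Kx$. We show that $\Lambda$ does not decrease, by a variant of the mean fitness inequality of \citet{MS59}. With $d=Kx$ we have $P_{jk}=x_kK_{jk}/d_j$. The weights
\[
\frac{x_ix_jx_kx_l\,K_{ij}K_{jk}K_{kl}}{d_jd_k\,\Lambda(x)}
\]
define a probability distribution on quadruples $(i,j,k,l)$. Its four marginals are all equal to $(x_jd_j/\Lambda(x))_j$. Taking expectations with respect to it,
\[
\frac{\Lambda(T(x))}{\Lambda(x)}=\mathbb E\left[\frac{d_jd_k}{d_id_l}\right]\ge\exp\mathbb E\left[\log\frac{d_jd_k}{d_id_l}\right]=1.
\]
On the support of $x^*$, the positive stochastic matrix $P$ leaves invariant both $x^*$ and, by the symmetry of $K$, the vector $(x^*_j(Kx^*)_j)_j$. These vectors are therefore proportional, so $(Kx^*)_k=\Lambda(x^*)$ on the support. For $k\neq1$, however, the assumption on the initial share $x_{0,1}$ gives
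\[
(Kx^*)_k\le e^{2\beta\Pi_1-\beta g}<x_{0,1}^2\,e^{2\beta\Pi_1}\le\Lambda(x_0)\le\Lambda(x^*).
\]
Hence $x^*=e_1$.
\end{proof}

\medskip

\begin{proof}[Proof of Lemma \ref{Lem:Local}]
Let $T_0$ correspond to the configuration $(\theta_k,b_k,\beta)$. For small $\delta>0$, consider in the environment $(F,Q)$ the technologies $m_0+\delta\theta_k$, the fixed profits $\delta^2b_k-\delta\,\theta_k\cdot F(m_0)$ and the intensity $\beta/\delta^2$. The adjustment costs are $\delta^2C_{jk}$. Up to a term that does not depend on $k$, the profits are
\[
\delta^2\Big(b_k+\theta_k\cdot F_\delta\Big(\sum_lx_l\theta_l\Big)\Big),\qquad F_\delta(m)=\frac{F(m_0+\delta m)-F(m_0)}{\delta}.
\]
The factors $\delta^2$ cancel in \eqref{Eq:Map}, and $F_\delta\to F_0$ in $C^1$ on compact sets. This proves (P5).

Invertibility of the derivative on the compact set $\Delta$ persists under small $C^1$ perturbations. Suppose that, along a sequence $\delta\to0$, the maps $T_\delta$ had equilibria with spectral radius at most one. An accumulation point would then be such an equilibrium of $T_0$. This proves (P6).

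For (P7), cover the compact set of equilibria by finitely many of the open neighborhoods given by Shub's theorem. A convergent trajectory tends to an equilibrium, so it eventually stays in one of these neighborhoods. It therefore meets one of finitely many disks of measure zero. Since $T$ is a local diffeomorphism, preimages of null sets under its iterates are null. This proves (P7).
\end{proof}

\medskip

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Suppose that (ii) holds, so that $G=\nabla W$ with $W=V+Q$ convex. Each term of \eqref{Eq:GainG} is at most $W(\theta_{j+1})-W(\theta_j)$, which gives (i). Conversely, assume (i). The sums \eqref{Eq:GainG} include the Riemann sums of $\oint G\cdot d\theta$ along any closed polygon, in either orientation. These integrals therefore vanish, and $G=\nabla W$ for some $W$. Loops of length two give $(\theta'-\theta)\cdot(G(\theta')-G(\theta))\ge0$, so $W$ is convex. Thus (i) and (ii) are equivalent. As $\Omega$ is convex, they are also equivalent to the condition defining Scenario 1.

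Under (ii), $V$ is analytic because $F$ is, and Proposition \ref{Prop:Lyap} gives (iii). Clearly (iii) implies (iv). The three scenarios are exhaustive and mutually exclusive, and the conclusions of Scenarios 2 and 3 each contradict (iv). It remains to prove these conclusions.

\smallskip

\emph{Scenario 2.} Let $z\cdot DG(m_0)z<0$. By \eqref{Eq:GainG}, the loop through $m_0$ and $m_0+\delta z$ is profitable for small $\delta>0$, so Proposition \ref{Prop:Two}-(1) gives chaos. In the linear environment $(F_0,Q)$ of Lemma \ref{Lem:Local}, the loop through $0$ and $z$ has gain $-z\cdot DG(m_0)z>0$. Proposition \ref{Prop:Two}-(2) gives a configuration with a hyperbolic attracting 2-cycle in the interior of $\Delta$. Such a cycle persists under small $C^1$ perturbations, so (P5) transfers it to $(F,Q)$.

\smallskip

\emph{Scenario 3.} Choose $m_0$ with $DG(m_0)=S+J$, where $S$ is symmetric and positive semidefinite and $J\neq0$ is skew-symmetric. By Lemma \ref{Lem:Local}, it suffices to find a totally unstable configuration of $(F_0,Q)$. We choose a menu and fixed profits, and then let $\beta$ be small.

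For any menu, put $\tilde b_k=b_k-Q(\theta_k)$ and
\[
v_k(x)=\tilde b_k+\theta_k\cdot(S+J)m(x),\qquad\alpha_k=\theta_k-m(x),\qquad q_{jk}=2\alpha_j\cdot H\alpha_k .
\]
Then $\Pi_k-C_{jk}$ equals $v_k+q_{jk}$ plus a term that does not depend on $k$. Hence $T(x)_k=x_k\lambda_k(x)$, where
\[
\lambda_k=\sum_j\frac{x_je^{\beta(v_k+q_{jk})}}{\sum_lx_le^{\beta(v_l+q_{jl})}} .
\]
Since $q$ is symmetric and $\sum_jx_jq_{jk}=0$, expansion in $\beta$ gives
\begin{equation}\label{Eq:Expand}
\log\lambda_k=\beta\left(v_k-x\cdot v\right)+\beta^2\left(\sigma_k-\bar\sigma\right)+O(\beta^3),\qquad\sigma_k=2\sum_jx_j\left(\alpha_j\cdot H\alpha_k\right)^2,
\end{equation}
where $\bar\sigma(x)$ does not depend on $k$. The remainder is uniform in $C^1(\Delta)$, because $\lambda_k$ is jointly analytic in $(x,\beta)$. In particular, $T=\mathrm{Id}+\beta X+O(\beta^2)$ in $C^1(\Delta)$, with $X_k=x_k(v_k-x\cdot v)$. So $DT$ is invertible on $\Delta$ for small $\beta$.

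If $T$ fails to be totally unstable along a sequence $\beta\to0$, there are equilibria $x^\beta$ at which $DT$ has spectral radius at most one. After passing to a subsequence, they converge to a zero $\bar x$ of $X$, and $(DT(x^\beta)-\mathrm{Id})/\beta\to DX(\bar x)$. Thus $DX(\bar x)$ has no eigenvalue with positive real part. We choose the menu and $\tilde b$ so that this leads to a contradiction.

Two computations are needed. First, the eigenvalues of $DX$ at a vertex $e_j$ are $v_k(e_j)-v_j(e_j)$ for $k\ne j$. Second, consider the relative interior of a face of $\Delta$. Label one of its technologies $1$, and use the coordinates $\xi_k=\log(x_k/x_1)$. To a smooth vector function $w(x)$, associate the vector field $\hat w=(w_k-w_1)_{k\neq1}$. In these coordinates, $X$ is $\hat v$. Since $\partial x/\partial\xi_k=x_k(e_k-x)$ and $\sum_kx_k(e_k-x)=0$,
\begin{equation}\label{Eq:Div}
\dv\hat w=\sum_kx_k\,Dw_k(x)(e_k-x).
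\end{equation}
The derivative of $m$ in the direction $e_k-x$ is $\alpha_k$. Using $\sum_kx_k\alpha_k=0$, we get
\begin{equation}\label{Eq:Trace}
\dv\hat v=\sum_kx_k\,\alpha_k\cdot S\alpha_k=\frac12\sum_{j,k}x_jx_k\,(\theta_j-\theta_k)\cdot S(\theta_j-\theta_k).
\end{equation}

\emph{Case 1: $S\ne0$.} Since $J\ne0$, the equivalence of (i) and (ii) shows that $(F_0,Q)$ has a profitable loop. Move its points slightly, so that it keeps a gain $\Gamma>0$ and no difference $\theta_j-\theta_k$ with $j\ne k$ lies in the proper subspace $\ker S$. Use these $n$ points as the menu. By \eqref{Eq:GainG}, we can choose $\tilde b$ so that $v_{j+1}(e_j)-v_j(e_j)=\Gamma/n$ for all $j$, with indices modulo $n$. Then $DX$ has a positive eigenvalue at every vertex. Any other zero of $X$ lies in the relative interior of an invariant face of positive dimension. By \eqref{Eq:Trace}, the restriction of $DX$ to this face has positive trace. So every zero of $X$ has an eigenvalue with positive real part, a contradiction.

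\emph{Case 2: $S=0$.} Take $\theta_1=0$, and $\theta_2,\theta_3$ with $\omega:=\theta_2\cdot J\theta_3>0$. For $\varepsilon\in(0,\frac12)$, let $x^*=(1-2\varepsilon,\varepsilon,\varepsilon)$ and $\tilde b_k=-\theta_k\cdot Jm(x^*)$. Then
\[
v_1=0,\qquad v_2=\omega(x_3-\varepsilon),\qquad v_3=-\omega(x_2-\varepsilon).
\]
On the edges $x_3=0$, $x_2=0$ and $x_1=0$ we have, respectively,
\[
v_1-v_2=\omega\varepsilon,\qquad v_3-v_1=\omega\varepsilon,\qquad v_2-v_3=\omega(1-2\varepsilon).
\]
So the zeros of $X$ are $x^*$ and the vertices, and each vertex has a positive eigenvalue. Therefore $\bar x=x^*$.

By \eqref{Eq:Expand}, near $x^*$ the map is $\xi\mapsto\xi+\beta\hat v+\beta^2\hat\sigma+O(\beta^3)$. By \eqref{Eq:Trace}, $\dv\hat v$ vanishes identically. The Jacobian determinant of the map is thus
\begin{equation}\label{Eq:Det}
1+\beta^2\left(\det D\hat v+\dv\hat\sigma\right)+O(\beta^3),\qquad\text{where}\quad\det D\hat v=\omega^2x_1x_2x_3>0 .
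\end{equation}
In the direction $e_k-x$, every $\alpha_l$ has derivative $-\alpha_k$. Using $\sum_jx_j\alpha_j=0$, we find
\[
D\sigma_k(x)(e_k-x)=2Q(\alpha_k)^2-6\sum_jx_j(\alpha_j\cdot H\alpha_k)^2 .
\]
By \eqref{Eq:Div} and the inequality $(\alpha_j\cdot H\alpha_k)^2\le Q(\alpha_j)Q(\alpha_k)$,
\[
\dv\hat\sigma\ge2\sum_kx_kQ(\alpha_k)^2-6\Big(\sum_kx_kQ(\alpha_k)\Big)^2 .
\]
If $Q(\theta_2)=Q(\theta_3)=0$, the right-hand side vanishes. Otherwise, its value at $x^*$ is $2\varepsilon\left(Q(\theta_2)^2+Q(\theta_3)^2\right)+O(\varepsilon^2)$. In both cases we can fix $\varepsilon$ so that $\dv\hat\sigma(x^*)\ge0$. Then \eqref{Eq:Det} exceeds one on a fixed neighborhood of $x^*$, for all small $\beta$. Eigenvalues at a fixed point do not depend on the coordinates, so $DT(x^\beta)$ has spectral radius greater than one. This contradiction completes the proof.
\end{proof}

\medskip

\begin{proof}[Proof of Corollary \ref{Cor:RW}]
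By \eqref{Eq:RW}, the two-firm model has the form \eqref{Eq:Groups} with $N=2$, menus $\{0,1\}$, $V(m)=-am^1m^2$ and $Q^i(z)=cz^2$. The function $W=-am^1m^2+c(m^1)^2+c(m^2)^2$ is convex when $|a|\le2c=C^G+C^B$. Sufficiency follows from Proposition \ref{Prop:Lyap}.

Let $|a|>2c$, and choose $b_0$ so that $u^i=-a(\eta^{-i}-\frac12)$. If $a>0$, consider the invariant diagonal $\eta^2=\eta^1$. If $a<0$, consider the segment $\eta^2=1-\eta^1$. On it $u^2=-u^1$, so it is invariant, because replacing $(\eta,u)$ by $(1-\eta,-u)$ in \eqref{Eq:Two} replaces the new share by its complement. In both cases, $\eta^1$ follows \eqref{Eq:Two} with $u(\eta)=-|a|(\eta-\frac12)$. Here $\Gamma=|a|-2c>0$ and $p=\Gamma/2$, so Proposition \ref{Prop:Two}-(2) gives a 2-cycle for large $\beta$.
\end{proof}

\medskip

\begin{proof}[Proof of Corollary \ref{Cor:Tax}]
We have $DG(m)=\mathcal H(m)-\tau'(\ell'\cdot m)\,\ell\,\ell'^{\top}$. If $\ell'$ is not parallel to $\ell$, this matrix is not symmetric wherever $\tau'\ne0$. This proves (1). For $\mathcal H$ positive definite, $\mathcal H-s\,\ell\ell^{\top}$ is positive semidefinite if and only if $s\,\ell\cdot\mathcal H^{-1}\ell\le1$. This proves (2).
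\end{proof}

\medskip

\begin{proof}[Proof of Corollary \ref{Cor:Fixed}]
We apply Proposition \ref{Prop:Lyap} with $N=1$, $\theta_k=e_k$ and $b=-h$, so that $m(x)=x$. For (1), let $V=U$ and $Q(z)=-\frac12\bar z\cdot\hat C\bar z$, where $\bar z$ is the orthogonal projection of $z$ onto the vectors with zero sum. Then $Q$ is positive semidefinite and $Q(e_k-e_j)=\hat C_{jk}$. On $\Delta$, the function $Q(x)$ differs from $-\frac12x\cdot\hat Cx$ by an affine function, so $V+Q$ is convex there.

For (2), let $c_k=\frac12(C^{\rm in}_k+C^{\rm out}_k)$, $h_k=\frac12(C^{\rm in}_k-C^{\rm out}_k)$, $Q(z)=\sum_kc_kz_k^2$ and $V(x)=\sum_k\int_0^{x_k}\pi_k(s)\,ds$. For $j\neq k$ we have $Q(e_k-e_j)+h_k-h_j=C^{\rm out}_j+C^{\rm in}_k$. The Hessian of $V+Q$ is diagonal, with entries $\pi_k'+2c_k\ge0$.
\end{proof}

\end{document}
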